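# The Minimax Regret of Online Variance Reduction, Including the Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling lowers the variance of stochastic optimization, and the sampling distribution can be learned online from bandit feedback. For $n$ datapoints, $T$ rounds and squared losses at most $L$, Borsos, Krause and Levy (2018) proved expected regret $\tilde O(Ln^{1/3}T^{2/3})$ against non-oblivious adversaries. We determine the minimax expected regret up to a factor $1+o(1)$. As $T/n\to\infty$, uniformly in $n\ge2$, it equals
$$(\kappa+o(1))\max_{1\le k<n}\Big(1-\frac kn\Big)\Big(\frac kn\Big)^{4/3}\cdot Ln^{1/3}T^{2/3}.$$
The absolute constant $\kappa$ is the limit of the values of explicit convex programs. We also give a simple horizon-free algorithm whose regret scales with the cost of the best distribution in hindsight and with per-point loss bounds.

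## 1 Introduction

Solvers for empirical risk minimization, such as SGD, estimate an average over $n$ datapoints from one sampled point. The variance of this estimate affects their convergence, and it depends on the sampling distribution. The best distribution depends on losses that the solver has not computed, so it has to be learned during the optimization.

Namkoong et al. (2017) and Salehi et al. (2017) treated this as online learning with bandit feedback. Borsos et al. (2018) were the first to compete with the whole simplex. Their algorithm has pseudo-regret at most $74Ln^{1/3}T^{2/3}$. Their main result, Theorem 8, bounds its expected regret against non-oblivious adversaries by $\tilde O(Ln^{1/3}T^{2/3})$. They left the tightness of this bound open.

Later work changed the setting. It covers mixtures of given distributions (Borsos et al., 2019), dynamic comparators (El Hanchi and Stephens, 2020; Zhao et al., 2025), and several samples per round (Zeng et al., 2023). The case $n=2$ arises in adaptive experiments. There, Dai et al. (2023) and Noarov et al. (2025) obtain faster rates by assuming lower bounds on the losses. For the original protocol, we know of no published improvement on Borsos et al.

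In this paper we

- determine the minimax expected regret up to a factor $1+o(1)$, and show that the coefficient of $Ln^{1/3}T^{2/3}$ is below $0.6$ (Theorem 5);
- give an efficient horizon-free algorithm with a non-asymptotic first-order bound, whose leading term has the optimal order for every vector of per-point loss bounds (Theorem 4).

Both halves of Theorem 5 reduce the problem to the same game on a single datapoint. We separate the points by putting a price on probability mass, a Lagrangian relaxation in the spirit of Whittle (1988). Scaling limits have been used before to obtain regret constants under full information, for example by Drenska and Kohn (2020). Importance-weighted estimates and mixing come from Auer et al. (2002). From Borsos et al. we take sampling proportional to square roots of these estimates, and the idea of bounding their variance by the cost incurred.

Section 2 defines the problem, and Section 3 introduces the single-point game. Section 4 contains the results for the bandit setting. The appendices contain the deferred proofs.

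## 2 Motivation and Problem Definition

We use the protocol of Borsos et al. (2018), with $n\ge2$ and $\Delta$ the probability simplex. In each round $t=1,\dots,T$:

1. The player picks $p_t\in\Delta$.
2. The adversary, knowing $p_t$ and all earlier distributions and draws, picks $\ell_t\in\mathbb R^n$. We write $a_t(i)=\ell_t^2(i)$.
3. The player draws $I_t\sim p_t$ and sees only $\ell_t(I_t)$.

Let $f_t(p)=\sum_i a_t(i)/p(i)$, with $0/0=0$. Then $f_t(p_t)/n^2$ is the second moment of the loss estimate. With $A_t(i)=\sum_{s\le t}a_s(i)$, Cauchy–Schwarz gives
$$F_T:=\min_{p\in\Delta}\sum_{t=1}^Tf_t(p)=\Big(\sum_i\sqrt{A_T(i)}\Big)^2 .$$
Put $R_T=\sum_tf_t(p_t)-F_T$ and $\mathrm{Regret}_T=R_T/n^2$. The minimax regret is
$$\mathcal R^*(n,T)=\inf_{\text{players}}\ \sup_{\text{adversaries}}\ \mathbb E[\mathrm{Regret}_T],$$
where both sides may randomize and $a_t(i)\le L$. Theorem 4 allows known per-point bounds $a_t(i)\le L_i$ with $L_i>0$.

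### 2.1 Where Does the Regret Come From?

The following heuristic explains the form of the answer. Let $L=1$. Suppose that $k$ points always have loss 1 and the others usually have loss 0. Giving probability $x$ to one of the latter raises the cost by about $k^2x$ per round. A burst of losses at that point goes unseen for about $1/x$ rounds and costs $1/x^2$. The two effects balance at a regret of order $(k^2T)^{2/3}$.

Multiplying by $(n-k)/n^2$ and maximizing over $k$ gives $\rho_nn^{1/3}T^{2/3}$, where
$$\rho_n=\max_{1\le k<n}\Big(1-\frac kn\Big)\Big(\frac kn\Big)^{4/3}.$$
Taking $k=\lceil n/2\rceil$ shows that $\rho_n>1/8$. Also $\rho_n\le\frac37(\frac47)^{4/3}<0.204$, and $\rho_n$ tends to $\frac37(\frac47)^{4/3}$ as $n\to\infty$.

## 3 The Single-Point Setting

The leading constant comes from a game with $m$ steps that models one rarely sampled point.

A *strategy* $y$ consists of positive numbers $y_j=y_j(\xi_1,\dots,\xi_{j-1})$, one for each $j\le m$ and each binary string of length $j-1$.

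An *attack* generates a random sequence $\omega=(H_j,\xi_j)_{j\le\tau}$. In step $j$ the attacker chooses $h_j\in[0,\infty]$. A fresh exponential variable $E_j$ of mean 1 is then drawn, and
$$H_j=\min\{h_j,E_j\},\qquad \xi_j=\mathbf 1\{E_j\le h_j\}.$$
The attacker may stop after any step and must stop after step $m$. The number of steps played is $\tau$. All its decisions may depend on the past and on private randomness, so a mixture of attacks is an attack.

The payoff and the value are
$$\Pi(y,\omega)=\sum_{j\le\tau}\Big(H_jy_j^2+\frac{1-\xi_j}{m\,y_j}\Big)-2\sqrt{\frac\tau m\sum_{j\le\tau}H_jy_j},\qquad v_m=\inf_y\sup_{\text{attacks}}\mathbb E\,\Pi(y,\omega).$$

In rescaled units, $1/y_j$ is the sampling probability and $H_jy_j$ is the squared loss placed in step $j$. The bit $\xi_j$ says whether the player saw it. The three terms are the cost of the losses, the price of exploration, and the cost of the comparator.

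We describe an attack by its detection intensity $H_j$ so that the law of $\omega$ does not involve $y$. Since $\Pi$ is convex in $y$, the number $v_m$ is the value of a convex program in $2^m-1$ variables. It is finite because $\mathbb EH_j\le1$.

**Lemma 1.** *Let $0<\eta<Y$ and $\epsilon>0$.*

*(a) $v_m\ge(1-1/m)\pi^{-1/3}$.*

*(b) There is an attack with $\mathbb E\Pi(y,\omega)\ge v_m-\epsilon$ for every strategy with values in $[\eta,Y]$.*

*(c) If $y$ is obtained by clipping $y^*$ to $[\eta,Y]$, then for every $\omega$,*
$$\Pi(y,\omega)\le\Pi(y^*,\omega)+\frac2Y+\eta\sum_{j\le\tau}H_jy_j .$$

The proof is in Appendix A.

## 4 The Bandit Setting

Our players share the following design. Each point $i$ has a *demand* $x(i)\in(0,\infty]$. It depends on past feedback and, right-continuously, on a common *clock* $C$ that starts at 0. Before each round, the clock advances until the demands sum to at most 1.

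Let $x_t$ be the resulting demand vector. The player uses $p_t=x_t/\|x_t\|_1$ and keeps the feedback with probability $\|x_t\|_1$. Point $i$ is thus *observed* with probability exactly $x_t(i)$. When it is observed, its estimate $B(i)$ increases by $\hat a/x_t(i)$. The *report* $\hat a\in[0,L_i]$ has conditional mean $a_t(i)$.

A *run* of a point is a stretch of this process between two stopping times. In particular, whether a round belongs to the run is known before the round is played. Within a run we drop the index $i$, measure $A,B,C$ from its start, and condition on the history at its start. The *point regret* of a run is
$$r=\sum_t\frac{a_t}{x_t}+\int x\,dC-2\sqrt{CA}.$$

**Lemma 2.** *If $r_i$ is the point regret of $i$ over the whole process, then*
$$R_T\le\sum_ir_i-\big(\sqrt C-\sqrt{F_T}\big)^2 .$$

*Proof.* The clock advances only while the demands sum to more than 1, so $\sum_i\int x(i)\,dC\ge C$. Since $p_t\ge x_t$, we get $\sum_tf_t(p_t)\le\sum_ir_i-C+2\sqrt{CF_T}$. Subtract $F_T$. ∎

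The next lemma, proved in Appendix B, gives a first choice of demand.

**Lemma 3.** *In a run with $a_t\le L$, the* cautious demand *$x=\sqrt{B/C}+(L/(4C))^{1/3}$ ensures*
$$\mathbb Er\le2.91\,L^{1/3}(\mathbb EC)^{2/3}.$$

Let $\Gamma=\sum_iL_i^{1/3}$. If every point is cautious, the clock stops when the demands sum to exactly 1. Substituting $\theta=\Gamma(4C)^{-1/3}$ gives the following algorithm. Each round requires solving a cubic and $O(\log n)$ operations on a sum tree.

> **Algorithm 1.** Start with $B=0$. In round $t$:
>
> 1. Put $S=\sum_i\sqrt{B(i)}$, and let $\theta\in(0,1]$ solve $4S^2\theta^3=\Gamma^3(1-\theta)^2$.
> 2. Set $p_t(i)=(1-\theta)\sqrt{B(i)}/S+\theta L_i^{1/3}/\Gamma$. The first term is 0 if $S=0$.
> 3. Draw $I_t\sim p_t$ and add $\ell_t^2(I_t)/p_t(I_t)$ to $B(I_t)$.

**Theorem 4.** *For every $T$ and every adversary with $a_t(i)\le L_i$, Algorithm 1 satisfies*
$$\mathbb ER_T\le4\Gamma(\mathbb EF_T)^{2/3}+6\Gamma^3 .$$
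*Conversely, fix $L_1,\dots,L_n$ and let $T\to\infty$. There are adversaries against which every player has $\mathbb EF_T\to\infty$ and*
$$\mathbb ER_T\ge(\pi^{-1/3}-o(1))(1-1/n)\,\Gamma(\mathbb EF_T)^{2/3}.$$

*Proof.* By Cauchy–Schwarz, $\mathbb E(\sqrt C-\sqrt{F_T})^2\ge(\sqrt{\mathbb EC}-\sqrt{\mathbb EF_T})^2$. For every $\lambda\in(0,1)$, Lemmas 2 and 3 therefore give
$$\mathbb ER_T\le\sup_{u\ge0}\Big\{2.91\,\Gamma\big(\sqrt{\mathbb EF_T}+u\big)^{4/3}-u^2\Big\}\le\frac{2.91}{\lambda^{1/3}}\Gamma(\mathbb EF_T)^{2/3}+\frac{3.66}{1-\lambda}\Gamma^3. \tag{1}$$
The last step uses $(s+u)^{4/3}\le\lambda^{-1/3}s^{4/3}+(1-\lambda)^{-1/3}u^{4/3}$ and $\sup_u(Ku^{4/3}-u^2)=4K^3/27$. Take $\lambda=0.39$. The converse is proved in Appendix C. ∎

When all $L_i=L$, the bound reads
$$\mathbb E[\mathrm{Regret}_T]\le4(nL)^{1/3}(\mathbb EF_T/n^2)^{2/3}+6nL .$$
This is at most $10Ln^{1/3}T^{2/3}$ for $T\ge n$. If the losses are supported on $k$ points, the first term shrinks by the factor $(k/n)^{4/3}$.

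We now state the main result.

**Theorem 5.** *The limit $\kappa=\lim_mv_m$ exists and satisfies*
$$\pi^{-1/3}\le\kappa\le2.91,\qquad v_m\le\kappa\le v_m+O(m^{-1/15}).$$
*As $T/n\to\infty$, uniformly in $n\ge2$,*
$$\mathcal R^*(n,T)=(\kappa+o(1))\,\rho_n\,Ln^{1/3}T^{2/3}.$$

By scaling we may take $L=1$. The theorem follows from two lemmas. In them and in their proofs, $O(\cdot)$ hides absolute constants. The notation $o(1)$ refers to fixed $m$ and $\epsilon$, and is uniform over players and adversaries.

**Lemma 6.** *Fix $m$ and $\epsilon\in(0,1)$. Let $1\le k<n$ and $\mu=(k^2T)^{1/3}$, and suppose $\mu/n\to\infty$. There is an adversary against which every player has*
$$\mathbb ER_T\ge(v_m-3\epsilon-o(1))(n-k)\mu^2,\qquad\mathbb EF_T=(1+o(1))\mu^3 .$$

The adversary keeps $k$ points at loss 1 and attacks the others independently. Each burst is sparse and starts at a random time. The player therefore learns almost nothing beyond the bits $\xi_j$, and convexity lets us replace its behavior by a strategy $y$. The proof is in Appendix C.

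**Lemma 7.** *Fix a sufficiently large $m$. As $T/n\to\infty$, there is a player that ensures, against every adversary,*
$$\mathbb E[\mathrm{Regret}_T]\le\big(v_m\rho_n+O(m^{-1/15})+o(1)\big)n^{1/3}T^{2/3}.$$

This player uses a short initial phase to find the points with large losses, and these points then incur almost no regret. On every other point it follows a near-optimal strategy $y$, scaled by the number of points found. If that number later proves too small, the losses have shifted enough that the comparator's extra cost pays for a restart. The proof is in Appendix D.

*Proof of Theorem 5.* First compare (1) with Lemma 6 for $k=1$, fixed $n$ and $T\to\infty$. This gives $(v_m-3\epsilon)(n-1)\le2.91\lambda^{-1/3}n$. Letting $n\to\infty$, $\lambda\to1$ and $\epsilon\to0$ yields
$$v_m\le2.91. \tag{2}$$
The proof of Lemma 7 uses this bound.

Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $\mathcal R^*(n,T)/(\rho_nn^{1/3}T^{2/3})$ over all pairs with $T/n\to\infty$. Since $\rho_n>1/8$, the maximizer $k$ in $\rho_n$ is at least $n/8$, and so $\mu/n\to\infty$. For this $k$ we have $(n-k)\mu^2/n^2=\rho_nn^{1/3}T^{2/3}$.

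Lemma 6 now gives $\kappa_-\ge v_m$ for every $m$, and Lemma 7 gives $\kappa_+\le v_m+O(m^{-1/15})$. Hence $\kappa_-=\kappa_+=\lim_mv_m$. The numerical bounds follow from Lemma 1(a) and (2). ∎

## 5 Conclusion and Future Work

The minimax expected regret of online variance reduction is asymptotically $\kappa\rho_nLn^{1/3}T^{2/3}$. The convex programs determine $\kappa$ exactly, but we have no closed form for it, and our numerical bounds are only $0.68<\kappa\le2.91$.

The player of Lemma 7 uses $T$ and a table of size $2^m-1$, so Algorithm 1 is the practical choice. It would be useful to find a simple rule that attains $\kappa$. Our lower bound uses a non-oblivious adversary, as the protocol allows. The constant for oblivious adversaries remains open.

## Appendix A. Proof of Lemma 1

**(a)** Fix $y$ and let $y_0=\pi^{1/3}$. The attacker plays $h=0$ until the first step $j$ with $y_j>y_0$. There it plays $h_j=\infty$ and stops. If there is no such step, the payoff is at least $1/y_0$.

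Otherwise put $s=j/m$. Since $2\mathbb E\sqrt{E_j}=\sqrt\pi$, the expected payoff is at least $(j-1)/(my_0)+y_j^2-\sqrt{\pi sy_j}$. Finally,
$$y_j^2-\sqrt{\pi sy_j}=\sqrt{y_j}\big(y_j^{3/2}-\sqrt{\pi s}\big)\ge y_0^2(1-\sqrt s)\ge\frac{y_0^2(1-s)}2\ge\frac{1-s}{y_0}.$$

**(b)** We use the minimax theorem of Fan (1953). Suppose a real function is convex and continuous in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set. Then $\min\sup=\sup\min$.

Apply this to $\mathbb E\Pi$, with $y\in[\eta,Y]^{2^m-1}$ as the first variable and the law of $\omega$ as the second. Restricting $y$ to this box cannot lower the value.

**(c)** Raising $y_j^*$ to $\eta$ increases the first term by at most $H_j\eta^2=\eta H_jy_j$, and it does not increase the other terms.

Let $d=\sum_jH_j(y_j^*-Y)_+$. Lowering values to $Y$ decreases the first terms by at least $2Yd$ in total. It increases the second terms by at most $1/Y$ in total, and the last term by at most $2\sqrt d\le2Yd+1/(2Y)$. ∎

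## Appendix B. Proofs for a Single Run

Let $Q_t=B_t-B_{t-1}$, and let $\mathbb E_t$ condition on everything before the draw in round $t$. Then $0\le Q_t\le L/x_t$ and $\mathbb E_tQ_t=a_t$. All variables are bounded for fixed $T$, so in any run
$$\mathbb EB=\mathbb EA,\qquad\mathbb E\sum_t\frac{Q_t}{x_t}=\mathbb E\sum_t\frac{a_t}{x_t},\qquad\mathbb E(B-A)^2\le L\,\mathbb E\sum_t\frac{a_t}{x_t}. \tag{3}$$
Write $Z_t=(\sqrt{B_t}-\sqrt{A_t})_+$, and let $Z$ be its final value.

**Lemma 8.** *(a) Suppose that on part of a run $x=\sqrt{B/C}+\delta$ with $4Cx^2\delta\ge L$. On that part, $\sum_tQ_t/x_t+\int(x-\delta)\,dC$ is at most the increase of $2\sqrt{CB}$.*

*(b) With $w_t=\max\{\sqrt{B_{t-1}},\sqrt{A_t}\}$, we have $\mathbb E_tZ_t^2\le Z_{t-1}^2+\mathbb E_t(\sqrt{B_t}-w_t)_+^2$.*

*Proof.* (a) While the clock advances, $d(2\sqrt{CB})=(x-\delta)\,dC$. In a round, $B=C(x-\delta)^2$ and $Q\le L/x\le4Cx\delta$, so $B+Q\le C(x+\delta)^2$. Thus $\sqrt{B+Q}+\sqrt B\le2\sqrt C\,x$. This gives $Q/x\le2\sqrt C(\sqrt{B+Q}-\sqrt B)$.

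(b) If $A_t\ge B_{t-1}$, then $Z_t=(\sqrt{B_t}-w_t)_+$ and the claim holds. Otherwise let $u=w_t-\sqrt{A_t}>0$ and $d=\sqrt{B_t}-w_t\ge0$. Then
$$\mathbb E_td\le\frac{a_t}{2w_t}\le\sqrt{A_t}-\sqrt{A_{t-1}}=Z_{t-1}-u .$$
Hence $\mathbb E_t(u+d)^2\le u^2+2u(Z_{t-1}-u)+\mathbb E_td^2\le Z_{t-1}^2+\mathbb E_td^2$. ∎

### B.1 Proof of Lemma 3

We first show that for $b>0$, $w\ge s\ge0$ and $0\le Q\le4b^3/(s+b)$,
$$\big(\sqrt{s^2+Q}-w\big)_+^2\le\frac{Q}{1+(w/b)^3}. \tag{4}$$
By scaling take $b=1$. We may assume $\sqrt{s^2+Q}=w+\beta\sqrt Q$ with $\beta,Q>0$. Squaring and using the bound on $Q$ gives
$$1-\beta^2\ge\tfrac14(w^2-s^2)(1+s)+\beta w\sqrt{1+s}.$$
We need $1-\beta^2\ge\beta^2w^3$, so it suffices to show $\beta w^2\le\sqrt{1+s}$.

If $w\le1+s$, this follows from $\beta w\sqrt{1+s}\le1$. If $w>1+s$, then $(w^2-s^2)(1+s)\ge w^2$, so $\beta w^2\le w-w^3/4<1$. This proves (4).

The cautious demand satisfies Lemma 8(a) with $\delta=(L/(4C))^{1/3}$. Together with (3), this gives
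$$\mathbb Er\le\tfrac32(L/4)^{1/3}\,\mathbb E[C^{2/3}]+2\sqrt{\mathbb EC\cdot\mathbb EZ^2}.$$
Let $b_t=(L/4)^{1/3}C_t^{1/6}$, where $C_t$ is the clock in round $t$. Let $b\ge b_t$ be the corresponding final value. We have $Q_t\le L/x_t=4b_t^3/(\sqrt{B_{t-1}}+b_t)$. Lemma 8(b) and (4) therefore give
$$\mathbb EZ^2\le\mathbb E\sum_t\frac{a_t}{1+A_t^{3/2}/b^3}\le\mathbb E[b^2]\int_0^\infty\frac{du}{1+u^{3/2}}=\frac{4\pi}{3\sqrt3}\,\mathbb E[b^2].$$
The lemma follows from Jensen's inequality, because $4^{-1/3}\big(\frac32+2\sqrt{4\pi/(3\sqrt3)}\big)<2.91$. ∎

### B.2 Points with Large Estimates

Once $B$ is large, a point can continue with almost no further regret.

**Lemma 9.** *Let $L=1$, and consider a run with $C\le\bar C$ for a constant $\bar C$. Let $M\ge1$ and $B_*=M\bar C^{1/3}$. Suppose the point uses any demand $x\ge1/B_*$ until $B\ge B_*$, and then* switches *to*
$$x=\sqrt{B/C}+1/(4B_*).$$
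*Let the superscript $\circ$ denote values at the switch, or at the end of the run if there is no switch. Then $\mathbb EA^\circ\le2B_*$. If $\mathbb Er^\circ\le\sqrt M\,\bar C^{2/3}$, then*
$$\mathbb Er\le\mathbb Er^\circ+9M^{-1/4}\bar C^{2/3}.$$

*Proof.* We have $B^\circ\le2B_*$, so (3) gives the first claim. It also gives
$$\mathbb E(B^\circ-A^\circ)^2\le\mathbb Er^\circ+2\sqrt{\bar C\,\mathbb EA^\circ}\le4\sqrt{\bar CB_*}.$$
Let $\mathcal S$ be the event of a switch. Put $\zeta=|\sqrt{B^\circ}-\sqrt{A^\circ}|\,\mathbf 1_{\mathcal S}$ and $\nu=(\bar C/B_*)^{1/4}$. On $\mathcal S$ we have $B^\circ\ge B_*$, so $\mathbb E\zeta^2\le4\nu^2$.

Suppose that a round after the switch moves $\sqrt B$ from $s$ to $s+d$. Then $d(s+d)\le Q_t\le\sqrt{\bar C}/s$, so
$$d^2\le\sqrt{\bar C}\Big(\frac1s-\frac1{s+d}\Big).$$
These terms sum to at most $\nu^2$. Lemma 8(b) now yields $\mathbb E[Z^2\mathbf 1_{\mathcal S}]\le5\nu^2$.

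After the switch $Cx^2\ge B_*$, so Lemma 8(a) applies with $\delta=1/(4B_*)$. Hence
$$\mathbb E[r-r^\circ]\le\frac{\bar C}{4B_*}+2\sqrt{\bar C}\,\mathbb E[Z\mathbf 1_{\mathcal S}+\zeta]\le\Big(\frac1{4M}+\frac{2(\sqrt5+2)}{M^{1/4}}\Big)\bar C^{2/3}.\qquad∎$$

## Appendix C. Proofs for the Lower Bounds

Consider a one-point problem with price $c>0$. In each round the player picks $p_t\in[0,1]$, and the adversary then picks $a_t\in[0,1]$. Both see $J_t\sim\mathrm{Bernoulli}(p_t)$, and the player also sees $J_ta_t$. Put
$$r=\sum_{t=1}^T\Big(\frac{a_t}{p_t}+cp_t\Big)-2\sqrt{cTA_T},\qquad\mu=(cT)^{1/3}.$$

**Lemma 10.** *Fix $m$ and $\epsilon\in(0,1)$, and let $\mu\to\infty$ and $T/\mu\to\infty$. There is an adversary against which every player has*
$$\mathbb Er\ge(v_m-3\epsilon-o(1))\mu^2,\qquad\mathbb EA_T=O(m^2\mu/\epsilon).$$

*Proof.* Let $Y=1/\epsilon$ and $\eta=\sqrt{\epsilon/m}$, and take the attack from Lemma 1(b).

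**Step 1: a floor on the probabilities.** Put $x_t=\max\{p_t,1/(\mu Y)\}$. With a private coin, the adversary can change some zeros of $J_t$ to ones so that $J_t\sim\mathrm{Bernoulli}(x_t)$. A player given this enlarged feedback can simulate the original feedback by thinning. Replacing $p_t$ by $x_t$ raises $r$ by at most $cT/(\mu Y)=\epsilon\mu^2$. At this cost, we assume that the player itself uses probabilities $x_t\ge1/(\mu Y)$.

**Step 2: the adversary.** Form $m$ consecutive blocks of $N=\lfloor T/m\rfloor$ rounds. Let $\gamma=(\mu T)^{-1/2}$ and $q=1-e^{-\gamma}$. Then $q\mu\to0$ and $qN\to\infty$.

In an *active* round, $a_t\sim\mathrm{Bernoulli}(q/x_t)$. A *hit* is a round with $J_ta_t=1$. Each active round is a hit with probability exactly $q$, whatever the player does.

In block $j\le\tau$, the adversary draws $h_j$ from the attack and picks a uniform starting round. From there it stays active until it has played $\lceil h_j/\gamma\rceil$ active rounds, a hit occurs, or the block ends. Let $\mathcal A_j$ be the set of active rounds. The other rounds of the block have $a_t=0$.

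The adversary then samples $E_j$ from the exponential law, conditioned as follows:

- If the $l$-th active round was a hit, it conditions on $\lceil E_j/\gamma\rceil=l$.
- If $l$ active rounds passed without a hit, it conditions on $E_j>l\gamma$.

This makes $E_j$ a fresh exponential variable, independent of $h_j$ and the starting round. The adversary feeds it to the attack. Thus $\omega$ has the law of the attack and is independent of the starting rounds.

Put $N_j=\lceil H_j/\gamma\rceil$. Then $|\mathcal A_j|=N_j$, unless the end of the block cuts it short. Since $\lceil E_j/\gamma\rceil$ is geometric with mean $1/q$, we have $\mathbb E\sum_jqN_j\le m$.

After block $\tau$, the adversary plays the constant $a=A_{\tau N}/(\tau N)$. Then $A_T=Ta$, and each remaining round contributes at least $2\sqrt{ac}$. Consequently
$$r\ge\sum_{t\le\tau N}\Big(\frac{a_t}{x_t}+cx_t\Big)-2\sqrt{c\tau NA_{\tau N}}.$$

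Let $\bar A=\sum_{t\text{ active}}q/x_t$. Then $\mathbb EA_{\tau N}=\mathbb E\bar A\le m\mu Y$, which gives the bound on $\mathbb EA_T$. The martingale variance bound gives $\mathbb E(A_{\tau N}-\bar A)^2\le\mathbb E\bar A$. Hence
$$\mathbb E\big|\sqrt{A_{\tau N}}-\sqrt{\bar A}\big|\le(m\mu Y)^{1/4}=o(\sqrt\mu).$$

Put $z_t=\max\{1/(\mu x_t),\eta\}\in[\eta,Y]$. In an active round, the conditional mean of $a_t/x_t$ is $q/x_t^2\ge q\mu^2(z_t^2-\eta^2)$. We also have $cx_t\ge\mu^2/(Tz_t)$ and $1/x_t\le\mu z_t$. As $m\eta^2=\epsilon$, it follows that $\mathbb Er\ge(\mathbb E\Psi-\epsilon-o(1))\mu^2$, where
$$\Psi=\sum_{j\le\tau}\Big(q\sum_{t\in\mathcal A_j}z_t^2+\frac{1-\xi_j}T\sum_{t\in\text{block }j}\frac1{z_t}\Big)-2\sqrt{\frac\tau m\sum_{j\le\tau}q\sum_{t\in\mathcal A_j}z_t}.$$

**Step 3: two changes of law.** We change the process twice, each time by $o(1)$ in total variation and without changing the law of $\omega$. In every version, $|\Psi|\le K(1+\sum_jH_j)$ for a constant $K=K(m,\epsilon)$. So $\Psi$ has bounded second moment, and $\mathbb E\Psi$ changes by $o(1)$.

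The *schedule* consists of $\omega$, the sets $\mathcal A_j$ and the hit rounds. Its transition probabilities do not depend on the player, so it can be drawn in advance. Given the schedule, a round $t\le\tau N$ without a hit has $J_ta_t=0$. In such a round, $J_t$ has mean $x_t$ if the round is inactive, and mean $(x_t-q)/(1-q)$ if it is active.

First, replace the latter mean by $x_t$. The Kullback–Leibler divergence in an active round is at most the $\chi^2$-divergence, which is at most $4q^2/x_t\le4q^2\mu Y$. By the chain rule, the total is at most $4mq\mu Y\to0$. Pinsker's inequality bounds the total variation.

Second, let $t_j$ be the starting round of block $j$ shifted by $N_j-1$, cyclically within the block. The $t_j$ are uniform, independent of each other, and independent of $\omega$. Redefine $\mathcal A_j$ as the set of rounds of block $j$ in $(t_j-N_j,t_j]$, with a hit at $t_j$ exactly when $\xi_j=1$.

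The new schedule differs from the old one only if some burst was cut short, or if $h_j<E_j\le h_j+\gamma$ for some $j$. This has probability at most $m/(qN)+m\gamma\to0$.

**Step 4: extracting a strategy.** In the modified process, the schedule affects the player only through the hits. For $t$ in block $j$, let $z'_t$ be the value that $z_t$ would take if this block had no hit. Then $z_t=z'_t$ on $\mathcal A_j$, and on the whole block if $\xi_j=0$.

The variable $z'_t$ is a function of $\xi_1,\dots,\xi_{j-1}$, of $t_1,\dots,t_{j-1}$, and of randomness independent of the schedule. Therefore
$$y_j=\frac1N\sum_{t\in\text{block }j}\mathbb E[z'_t\mid\omega]$$
depends only on $\xi_1,\dots,\xi_{j-1}$. This defines a strategy with values in $[\eta,Y]$.

Given $\omega$, the round $t_j$ is independent of the $z'_t$ in block $j$. Each round of the block lies in $\mathcal A_j$ with probability at most $N_j/N$, with equality outside the last $N_j$ rounds. Jensen's inequality, applied to each of the three terms, gives
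$$\mathbb E[\Psi\mid\omega]\ge\sum_{j\le\tau}\Big(qN_jy_j^2-\frac{qN_j^2Y^2}N+\frac NT\cdot\frac{1-\xi_j}{y_j}\Big)-2\sqrt{\frac\tau m\sum_{j\le\tau}qN_jy_j}.$$
We have $\mathbb E\sum_j|qN_j-H_j|\to0$, $\mathbb E\sum_jqN_j^2/N\to0$ and $N/T\to1/m$. Hence
$$\mathbb E\Psi\ge\mathbb E\Pi(y,\omega)-o(1)\ge v_m-\epsilon-o(1).$$
Steps 1 and 2 each lost a further $\epsilon$, which proves the lemma. ∎

### C.1 Proof of Lemma 6

Give the points $i\le k$ the loss 1 in every round. On each point $i>k$, run an independent copy of the adversary of Lemma 10, with $c=k^2$, $p_t=p_t(i)$ and $J_t=\mathbf 1\{I_t=i\}$. The lemma applies because $T/\mu=\mu^2/k^2\to\infty$.

From the viewpoint of copy $i$, the player and the other copies together form one randomized player of the one-point problem. Indeed, they can sample $I_t$ given $J_t$, and they need $a_t(i)$ only when $J_t=1$. So the bounds of Lemma 10 hold for the regret $r_i$ of every copy.

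Let $P_t=\sum_{i>k}p_t(i)$. Then $\sum_{i\le k}1/p_t(i)\ge k^2/(1-P_t)\ge k^2(1+P_t)$. With $W=\sum_{i>k}\sqrt{A_T(i)}$, we have $F_T=(k\sqrt T+W)^2$. Thus
$$R_T\ge\sum_{i>k}r_i-W^2 .$$
Finally, $\mathbb EW^2\le(n-k)\sum_{i>k}\mathbb EA_T(i)$. Since $n=o(\mu)$, this is $o((n-k)\mu^2)$, and hence also $o(\mu^3)$. Both claims follow. ∎

### C.2 Proof of the Converse in Theorem 4

Let $L_1$ be the smallest bound, and set $a_t(1)=L_1$ in every round. On each point $i>1$, use the adversary of Lemma 10 with $c=L_1/L_i$, and multiply its values $a_t$ by $L_i$. The argument above, with $k=1$, gives
$$R_T\ge\sum_{i>1}L_ir_i-W^2,\qquad\mathbb EW^2=o(T^{2/3}),\qquad\mathbb EF_T=(1+o(1))L_1T.$$
Hence
$$\mathbb ER_T\ge(v_m-3\epsilon-o(1))\big(\Gamma-L_1^{1/3}\big)(L_1T)^{2/3}.$$
Now use $L_1^{1/3}\le\Gamma/n$ and Lemma 1(a), and let $m\to\infty$ and $\epsilon\to0$ sufficiently slowly. ∎

## Appendix D. Proof of Lemma 7

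Put
$$\epsilon=m^{-1/15},\quad M=\epsilon^{-4},\quad\eta=\epsilon^5,\quad Y=1/\epsilon,\quad U=n^2T,\quad C_0=\epsilon^2U .$$
We must show that $\mathbb ER_T\le(v_m\rho_n+O(\epsilon)+o(1))\,nU^{2/3}$. Note that $T/n\to\infty$ means $n=o(U^{1/3})$.

Choose $y^*$ with $\mathbb E\Pi(y^*,\omega)\le v_m+\epsilon$ for all attacks, and let $y$ be its clipping to $[\eta,Y]$. The player uses reports $\hat a\sim\mathrm{Bernoulli}(a_t(i))$. An observation with report 1 is a *hit*.

### D.1 The Player

**First runs.** Every point starts with the cautious demand. It switches as in Lemma 9, with $\bar C=3U$.

**Classification.** If the clock reaches $C_0$, the points that have already switched are *heavy*. They continue their first runs. Let $k$ be their number, and put
$$D_1=(k+\epsilon n)^2T,\qquad D=(1+\epsilon)D_1 .$$
The other points are *light*. Each of them ends its first run and starts a second one.

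**Second runs.** A light point proceeds in steps. In step $j$ its demand is
$$x=\frac1{D^{1/3}\,y_j(\xi_1,\dots,\xi_{j-1})}.$$
The step ends at the first hit, with $\xi_j=1$, or when the clock has advanced by $D/m$ during the step, with $\xi_j=0$. The point switches as in Lemma 9, with $\bar C=D$.

**Restart.** If the common clock reaches $C_0+D_1$, all runs end. A fresh copy of Algorithm 1 plays the remaining rounds.

For large $m$ we have $C_0+D_1\le3U$, and both kinds of run satisfy the condition $x\ge1/B_*$ of Lemma 9. Before the switch in a second run, each hit adds at least $\eta D^{1/3}$ to $B$. So there are at most $K=\epsilon^{-9}+1$ such hits. At most $m/(1+\epsilon)+K+1\le m$ steps are therefore started, and the player is well defined.

### D.2 The Analysis

**Step 1: first runs.** Before its switch, a first run is cautious and has clock at most $C_0$. Lemmas 3 and 9 give
$$\mathbb Er_i^{(1)}\le2.91\,C_0^{2/3}+9\epsilon(3U)^{2/3}=O(\epsilon)U^{2/3}. \tag{5}$$

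**Step 2: second runs.** Condition on the history at classification. Then $D\ge\epsilon^2U$ is fixed. Fix a light point, and let $\tau$ be the number of steps it starts before it switches or its run ends. An unfinished last step has $\xi_\tau=0$.

In these steps, round $t$ is a hit with probability $q_t=a_tx_t\le\bar q$, where $\bar q=1/(\eta D^{1/3})=o(1)$. We generate step $j$ from a fresh exponential variable $E_j$. A hit occurs when the sum of $-\log(1-q_t)$ over the step first reaches $E_j$. The rest of each round is drawn from its conditional law, using separate randomness.

Let $h_j$ be the value that this sum would have at the end of the step if no hit occurred. It does not depend on $E_j$, and $\xi_j=\mathbf 1\{E_j\le h_j\}$. An attacker can simulate this entire interaction. Hence $\omega=(H_j,\xi_j)_{j\le\tau}$, with $H_j=\min\{h_j,E_j\}$, is generated by an attack.

Let $\hat H_j$ be the sum of $q_t$ over step $j$, and let $\hat\omega=(\hat H_j,\xi_j)_{j\le\tau}$. Since $q_t\le-\log(1-q_t)\le q_t/(1-\bar q)$, we have
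$$|\hat H_j-H_j|\le2\bar q(1+E_j). \tag{6}$$
Put $\hat\alpha=\sum_j\hat H_jy_j=A^\circ/D^{1/3}$. Lemma 9 gives $\mathbb E\hat\alpha\le2M$.

Step $j$ contributes $D^{2/3}\hat H_jy_j^2$ to $\sum_ta_t/x_t$, and at most $D^{2/3}/(my_j)$ to $\int x\,dC$. At least $\tau-K-1$ steps advance the clock by the full $D/m$. Therefore
$$\frac{r^\circ}{D^{2/3}}\le\Pi(y,\hat\omega)+\frac K{m\eta}+2\sqrt{\frac{(K+1)\hat\alpha}m}.$$
The last two terms have expectation $O(\epsilon)$. By (6) and Lemma 1(c),
$$\mathbb E\Pi(y,\hat\omega)\le\mathbb E\Pi(y^*,\omega)+2\epsilon+2\eta M+o(1)\le v_m+5\epsilon+o(1).$$
By (2), the hypothesis on $\mathbb Er^\circ$ in Lemma 9 holds for large $m$. So the second run has expected point regret at most $(v_m+O(\epsilon)+o(1))D^{2/3}$.

For every $k\in\{0,\dots,n\}$ we have $(n-k)D^{2/3}\le(\rho_n+O(\epsilon))nU^{2/3}$. Removing the conditioning gives
$$\mathbb E\sum_{i\text{ light}}r_i^{(2)}\le(v_m\rho_n+O(\epsilon)+o(1))\,nU^{2/3}. \tag{7}$$
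The sum is empty if classification never occurs.

**Step 3: the restart.** Let $C$, $F$ and $A(i)$ be the common clock, the comparator cost and the total squared losses at the restart, or at the end if there is no restart. Let $R'$ be the unnormalized regret of Algorithm 1 on the remaining rounds, with $R'=0$ if there is no restart.

For a light point, let $A^\circ(i)$ be its total squared loss in its first run. Put
$$g_i=2\sqrt{CA(i)}-2\sqrt{C_0A^\circ(i)}-2\sqrt{(C-C_0)(A(i)-A^\circ(i))}.$$
Cauchy–Schwarz gives $g_i\ge0$. The point regret of $i$ over both runs together is $r_i^{(1)}+r_i^{(2)}-g_i$.

The minimum of a sum is at least the sum of the minima. Applying Lemma 2 to the process before the restart therefore gives
$$R_T\le\sum_ir_i^{(1)}+\sum_{i\text{ light}}r_i^{(2)}+R'-G,\qquad G=(\sqrt C-\sqrt F)^2+\sum_{i\text{ light}}g_i\ge0. \tag{8}$$
It remains to show that $\mathbb E[R'-G]\le o(nU^{2/3})$.

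On the event of a restart,
$$\sqrt C\ge k\sqrt T+\epsilon\sqrt U,\qquad\sqrt F\le k\sqrt T+\sum_{i\text{ light}}\sqrt{A(i)}.$$
So at least one of $\sqrt C-\sqrt F$ and $\sum_{i\text{ light}}\sqrt{A(i)}$ is at least $\epsilon\sqrt U/2$. We also have $g_i\ge C_0\sqrt{A(i)/C}-2\sqrt{C_0A^\circ(i)}$ and $C\le3U$. In either case,
$$G\ge\frac{\epsilon^3U}4-X,\qquad X=2\sum_{i\text{ light}}\sqrt{C_0A^\circ(i)}.$$

By Theorem 4, the conditional expectation of $R'$ at the restart is at most $10nU^{2/3}$. This is at most $\epsilon^3U/8$ once $T/n$ is large. Lemma 9 and Cauchy–Schwarz give $\mathbb EX^2\le8C_0n^2M(3U)^{1/3}$. Using $(X-u)_+\le X^2/(4u)$, we obtain
$$\mathbb E[R'-G]\le\mathbb E\Big(X-\frac{\epsilon^3U}8\Big)_+\le\frac{2\,\mathbb EX^2}{\epsilon^3U}=O\big(\epsilon^{-5}n^2U^{1/3}\big)=o(nU^{2/3}).$$
Substituting this bound, (5) and (7) into (8) proves the lemma. ∎
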